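\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{que}[thm]{Question}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}_{\vec\alpha}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sig}{\varSigma_{\!N}^+}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}

\title{A Short Proof of Dai's Stabilizability Criterion for\\ Switching-control Systems with Solvable Linear Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider control systems $\dot x=A_ix+B_i(x)u$, $1\le i\le N$, with $\|B_i(x)\|\le\beta\|x\|$. On each unit time interval one of them is chosen independently, the $i$th with probability $\alpha_i$. Suppose that $A_1,\dotsc,A_N$ generate a solvable Lie algebra and that $\sum_i\alpha_iA_i$ is Hurwitz. X.~Dai proved that then, with probability at least $1-\varepsilon$, the switched system is globally exponentially stable for all inputs bounded by some $\delta(\varepsilon)>0$. We give a proof of about one page, which yields probability one with a single $\delta$. After triangularization, small powers of the moduli of the coordinates are dominated by a nonnegative linear system whose mean matrix has spectral radius less than one. The proof uses no ergodic theorem, no law of large numbers, and no theory of Lyapunov or Liao-type exponents.
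\end{abstract}

\noindent\textbf{Key words.} Switching-control system, stabilizability, solvable Lie algebra, fractional moment

\smallskip
\noindent\textbf{AMS subject classifications.} 93C30, 93D23, 93E15, 34D10

\section{Introduction}\label{sec1}
Fix a Euclidean norm $\|\cdot\|$ on $\R^n$ and on each input space $\R^{m_i}$, and give matrices the induced norms. This paper concerns the switched control system
\begin{equation}\label{eq1.1}
\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}(x(t))u(t),\qquad x(0)\in\R^n,\quad t>0.
\end{equation}
Here $\sigma$ takes values in $\{1,\dotsc,N\}$, the input $u(t)\in\R^{m_{\sigma(t)}}$ is measurable, $A_i\in\R^{n\times n}$, and the continuous maps $B_i\colon\R^n\to\R^{n\times m_i}$ obey
\begin{equation}\label{eq1.2}
\|B_i(x)\|\le\beta\|x\|\qquad\forall x\in\R^n
\end{equation}
with a constant $\beta>0$. A solution is a locally absolutely continuous function satisfying \eqref{eq1.1} almost everywhere. Solutions need not be unique. By \eqref{eq1.2} they do not escape in finite time, so we take them to be defined on $[0,\infty)$. The system is (globally) \textit{exponentially stable} if $\limsup_{t\to\infty}t^{-1}\log\|x(t)\|<0$ for every solution.

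The switching signals are indexed by the symbolic space $\Sig=\{1,\dotsc,N\}^{\mathbb N}$. A sequence $\iota=(\iota_k)_{k\ge1}$ determines the signal
\begin{equation*}
\sigma_\iota(t)=\iota_k\qquad\text{for }k-1<t\le k.
\end{equation*}
Given a positive probability vector $\vec\alpha=(\alpha_1,\dotsc,\alpha_N)$, let $\PP$ be the measure on $\Sig$ under which the $\iota_k$ are independent with law $\vec\alpha$, and let $\EE$ be the corresponding expectation. Put
\begin{equation*}
\chi=\max\{\re\lambda \mid \lambda\text{ is an eigenvalue of }\alpha_1A_1+\dotsb+\alpha_NA_N\}.
\end{equation*}
We call $\mathcal A=\{A_1,\dotsc,A_N\}$ \textit{solvable} if the complex Lie algebra that it generates is solvable.

Dai \cite[Theorem~1.2]{Dai12} showed that if $\mathcal A$ is solvable and $\chi<0$, then most of the signals $\sigma_\iota$ stabilize \eqref{eq1.1} for all small inputs. The main difficulty is that the control term has the same order in $x$ as the linear term, and a negative Lyapunov exponent need not survive such a perturbation. Dai overcomes this with a substantial amount of ergodic theory, which suggests the following question.

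\begin{que}\label{que1.1}
Can this criterion be deduced from an estimate on a single switching interval, without ergodic theory?
\end{que}

We show that it can. The argument gives Dai's theorem in the following form.

\begin{thm}\label{thm1.2}
Let $\vec\alpha$ be a positive probability vector, let $\mathcal A$ be solvable, and suppose that
\begin{equation}\tag{$\star$}
\dot x=(\alpha_1A_1+\dotsb+\alpha_NA_N)x\quad\text{is exponentially stable, that is, }\chi<0.
\end{equation}
\begin{enumerate}
\item[\rm(1)] For $\PP$-almost every $\iota$, the system $\dot x=A_{\sigma_\iota(t)}x$ is exponentially stable.
\item[\rm(2)] Assume \eqref{eq1.2} and let $0<\gamma<-\chi$. There are a constant $\delta>0$, a Borel set $W\subset\Sig$ with $\PP(W)=1$, and finite constants $C(\iota)$, $\iota\in W$, such that
\begin{equation}\label{eq1.3}
\|x(t)\|\le C(\iota)e^{-\gamma t}\|x(0)\|\qquad\forall t\ge0
\end{equation}
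for every $\iota\in W$, every measurable input with $\|u(t)\|\le\delta$, and every solution of \eqref{eq1.1} with $\sigma=\sigma_\iota$.
\end{enumerate}
\end{thm}

\begin{remark}\label{rem1.3}
In \cite{Dai12}, statement (2) asserts exponential stability on a set of measure at least $1-\varepsilon$, with $\delta$ depending on $\varepsilon$. The pair $(W,\delta)$ above serves for all $\varepsilon$ at once. As $W$ does not depend on the input, $u$ may be chosen with knowledge of the entire sequence $\iota$.
\end{remark}

Let us describe the idea. In coordinates $z$ that make every $A_i$ triangular, we follow the vector $(|z_1|^p,\dotsc,|z_n|^p)$ for a small $p>0$. Over one switching interval its growth is bounded by a nonnegative matrix that depends on the active mode only. The mean of these matrices is close to a triangular matrix with diagonal entries in $(0,1)$, and summing a geometric series ends the proof.

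The pair $A_1=\operatorname{diag}(1,-2)$, $A_2=\operatorname{diag}(-2,1)$ of \cite[Example~2.2]{DHX11}, with equal weights, shows why we use both a vector and a small power. Each $e^{A_i}$ has norm at least $e$ in every operator norm, so multiplying one-step norms gives nothing. On the other hand, each $|z_j|^p$ is multiplied on average by $(e^p+e^{-2p})/2$. This factor exceeds $1$ for $p=1$, but is less than $1$ for $p=1/4$.

We next compare this with earlier work. The only proof of the criterion that we know in the literature occupies Sections~2--5 of \cite{Dai12}. It suspends the shift to a semiflow, triangularizes by Lie's theorem and then again by moving frames, and lifts an ergodic measure to the frame bundle. It then applies the multiplicative ergodic theorem, a strengthened Birkhoff theorem, and the stability criterion of \cite{DHX11} for Liao-type exponents.

A shorter proof than that one can be assembled from the theory of random matrices. One reads off the top Lyapunov exponent of a triangular product from its diagonal \cite{Hennion,GMO}; see \cite{Rastegar} for a recent treatment. The Furstenberg--Kesten theorem \cite{FK} then provides a long time block on which the logarithm of the norm of the transition matrix has negative mean, as in the stability test of \cite{BCD}. Finally one applies Gronwall's inequality on each block and the strong law of large numbers to the sequence of blocks. This route also gives $\PP(W)=1$, so our contribution lies in the proof rather than in that improvement. Of the steps just listed we keep only the triangularization and Gronwall's inequality, the latter on a unit interval. No exponent is computed, no blocks are formed, and the linear case needs no separate treatment. In exchange, we make essential use of the independence of the $\iota_k$.

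The individual devices are known. Lie's theorem was applied to switched systems by Liberzon, Hespanha, and Morse \cite{LHM99}. The link between small moments and almost sure stability of jump linear systems is studied by Fang, Loparo, and Feng \cite{FLF}, who treat in particular scalar and commuting systems. Using $(s+t)^p\le s^p+t^p$ before averaging is the fractional moment method from the theory of disordered systems; see, e.g., \cite{AM}. Comparison through vector Lyapunov functions goes back to Bellman \cite{Bellman}, and bounding a random product of nonnegative matrices by means of the mean matrix is standard; see, e.g., \cite{NS}. Closest to our use of triangularity is the work of Gerencs\'er and Orlovits \cite{GO}, who reduce a spectral radius test for even moments of block-triangular linear products to the diagonal blocks.

The rest of the paper has three sections. Section~\ref{sec2} contains the one-step estimate, and Section~\ref{sec3} deduces Theorem~\ref{thm1.2} from it. Section~\ref{sec4}, which is not needed for the proof, shows that neither $(\star)$ nor solvability can be dropped.

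\section{A comparison inequality for quasilinear equations}\label{sec2}
This section is deterministic. Write $|z|_\infty=\max_j|z_j|$ for $z\in\CC^n$, and use the same symbol for the induced matrix norm. The entries of a matrix $S$ are denoted by $S^{jl}$, and inequalities between real vectors are meant entrywise.

Let $S_1,\dotsc,S_N\in\CC^{n\times n}$ and $a=\max_i|S_i|_\infty$. For $0<p\le1$ and $L\ge0$, define
\begin{equation}\label{eq2.1}
V(z)=\bigl(|z_1|^p,\dotsc,|z_n|^p\bigr)^{\mathrm T},\qquad
M_i=\Bigl[\bigl(|(e^{S_i})^{jl}|+e^a(e^L-1)\bigr)^p\Bigr]_{1\le j,l\le n}.
\end{equation}

\begin{lem}\label{lem2.1}
Let $z\colon[0,1]\to\CC^n$ be absolutely continuous, with $|\dot z-S_iz|_\infty\le L|z|_\infty$ almost everywhere. Then
\begin{equation*}
|z(t)|_\infty\le e^{(a+L)t}|z(0)|_\infty\quad(0\le t\le1)\qquad\text{and}\qquad V(z(1))\le M_iV(z(0)).
\end{equation*}
\end{lem}

\begin{proof}
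Since $|\dot z|_\infty\le(a+L)|z|_\infty$, the first bound is Gronwall's inequality. Variation of constants then gives
\begin{equation*}
|z(1)-e^{S_i}z(0)|_\infty\le\int_0^1e^{a(1-t)}Le^{(a+L)t}|z(0)|_\infty\,\mathrm dt=e^a(e^L-1)|z(0)|_\infty .
\end{equation*}
As $|z(0)|_\infty\le\sum_l|z_l(0)|$, it follows that
\begin{equation*}
|z_j(1)|\le\sum_{l=1}^n\bigl(|(e^{S_i})^{jl}|+e^a(e^L-1)\bigr)|z_l(0)|\qquad(1\le j\le n).
\end{equation*}
Raise this to the power $p$ and use $(s+t)^p\le s^p+t^p$ for $s,t\ge0$.
\end{proof}

\section{Stabilizability of quasilinear switched systems}\label{sec3}
We now prove Theorem~\ref{thm1.2}. Solvability enters only through the following textbook fact.

\begin{lem}[{Lie's theorem \cite[\S4.1]{Hum}}]\label{lem3.1}
If $\mathcal A$ is solvable, there is an invertible $T\in\CC^{n\times n}$ such that every $TA_iT^{-1}$ is upper-triangular.
\end{lem}

The form of the control term plays no role, so we treat all small perturbations of linear growth together. This also covers \cite[Theorem~5.1]{Dai12}.

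\begin{thm}\label{thm3.2}
Let $\vec\alpha$ be a positive probability vector, let $\mathcal A$ be solvable, and let $0<\gamma<-\chi$. There are a constant $L_0>0$, a Borel set $W\subset\Sig$ with $\PP(W)=1$, and finite constants $C(\iota)$, $\iota\in W$, such that \eqref{eq1.3} holds whenever $\iota\in W$ and $x\colon[0,\infty)\to\R^n$ is locally absolutely continuous with
\begin{equation}\label{eq3.1}
\|\dot x(t)-A_{\sigma_\iota(t)}x(t)\|\le L_0\|x(t)\|\qquad\text{for almost every }t.
\end{equation}
\end{thm}

\begin{proof}
Take $S_i=TA_iT^{-1}$ from Lemma~\ref{lem3.1}, define $M_i$ by \eqref{eq2.1}, and put $M=\sum_i\alpha_iM_i$.

\textit{Choice of $p$ and $L$.} The eigenvalues of $\sum_i\alpha_iA_i$ are the numbers $\sum_i\alpha_iS_i^{jj}$. Hence
\begin{equation}\label{eq3.2}
\vartheta_j:=\sum_{i=1}^N\alpha_i\re S_i^{jj}\quad(1\le j\le n)\qquad\text{satisfy}\qquad\max_j\vartheta_j=\chi .
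\end{equation}
When $L=0$, the matrix $M$ is upper-triangular, with positive diagonal entries
\begin{equation*}
\sum_{i=1}^N\alpha_i\exp\bigl(p\re S_i^{jj}\bigr)=1+p\vartheta_j+O(p^2)\qquad(p\to0).
\end{equation*}
Since $\vartheta_j<-\gamma$, we can fix $p\in(0,1]$ so small that all of them are less than $e^{-p\gamma}$. The spectral radius $\rho(M)$ is continuous in $L$, so we can then fix $L>0$ with $\rho(M)<e^{-p\gamma}$.

\textit{Choice of $W$.} Let $\one=(1,\dotsc,1)^{\mathrm T}$ and define the Borel function
\begin{equation*}
K(\iota)=\sum_{k=0}^\infty e^{p\gamma k}\,\one^{\mathrm T}M_{\iota_k}\dotsm M_{\iota_1}\one\in[0,\infty],
\end{equation*}
the empty product being the identity. The terms are nonnegative, and $\EE[M_{\iota_k}\dotsm M_{\iota_1}]=M^k$ by independence. Therefore
\begin{equation}\label{eq3.3}
\EE K=\sum_{k=0}^\infty\one^{\mathrm T}(e^{p\gamma}M)^k\one<\infty ,
\end{equation}
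and $W=\{K<\infty\}$ has measure one.

\textit{Decay.} Choose $\kappa\ge1$ with $\kappa^{-1}\|\xi\|\le|T\xi|_\infty\le\kappa\|\xi\|$ for all $\xi\in\R^n$, and set $L_0=L/\kappa^2$. Let $\iota\in W$ and let $x$ satisfy \eqref{eq3.1}. Then $z=Tx$ satisfies $|\dot z-S_{\iota_k}z|_\infty\le L|z|_\infty$ almost everywhere on $[k-1,k]$, for each $k\ge1$. The matrices $M_i$ are nonnegative, so the second bound of Lemma~\ref{lem2.1} can be iterated. As $V(z(0))\le|z(0)|_\infty^p\one$, we get for all integers $k\ge0$
\begin{equation*}
|z(k)|_\infty^p\le\one^{\mathrm T}V(z(k))\le\one^{\mathrm T}M_{\iota_k}\dotsm M_{\iota_1}V(z(0))\le K(\iota)e^{-p\gamma k}|z(0)|_\infty^p .
\end{equation*}
For $k\le t\le k+1$, the first bound of Lemma~\ref{lem2.1} gives $|z(t)|_\infty\le e^{a+L}|z(k)|_\infty$. Thus \eqref{eq1.3} holds with $C(\iota)=\kappa^2e^{a+L+\gamma}K(\iota)^{1/p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1.2}]
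Solutions of $\dot x=A_{\sigma_\iota(t)}x$ satisfy \eqref{eq3.1}, which gives (1). For (2), take $\delta=L_0/\beta$. If $\|u(t)\|\le\delta$, then by \eqref{eq1.2} every solution of \eqref{eq1.1} with $\sigma=\sigma_\iota$ satisfies \eqref{eq3.1}.
\end{proof}

\begin{remark}\label{rem3.3}
By \eqref{eq3.3} and Markov's inequality, the set $\{K\le\varepsilon^{-1}\EE K\}$ has measure at least $1-\varepsilon$. On it, \eqref{eq1.3} holds with a single constant of order $\varepsilon^{-1/p}$, while $\delta$ and $\gamma$ remain independent of $\varepsilon$.
\end{remark}

\section{Linear switching systems and the role of the hypotheses}\label{sec4}
We finish by examining the two assumptions of Theorem~\ref{thm1.2}. The necessity of $(\star)$ for solvable families is due to Dai \cite[Theorem~4.2]{Dai12}. It too has a short proof, in which we do use the law of large numbers.

\begin{prop}\label{prop4.1}
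Let $\vec\alpha$ be a positive probability vector and let $\mathcal A$ be solvable. For $\PP$-almost every $\iota$, the system $\dot x=A_{\sigma_\iota(t)}x$ has a solution with $\limsup_{t\to\infty}t^{-1}\log\|x(t)\|\ge\chi$. Hence statement {\rm(1)} of Theorem~\ref{thm1.2} implies $(\star)$, and statement {\rm(2)} fails for every $\gamma>-\chi$.
\end{prop}

\begin{proof}
With $S_i$ and $\vartheta_j$ as in \eqref{eq3.2}, choose $j$ such that $\vartheta_j=\chi$. By triangularity, the transition matrix $\varPhi_k=e^{A_{\iota_k}}\dotsm e^{A_{\iota_1}}$ has the eigenvalue $\exp(S_{\iota_1}^{jj}+\dotsb+S_{\iota_k}^{jj})$. So, almost surely,
\begin{equation*}
\frac1k\log\|\varPhi_k\|\ge\frac1k\sum_{m=1}^k\re S_{\iota_m}^{jj}\longrightarrow\chi .
\end{equation*}
For an orthonormal basis $b_1,\dotsc,b_n$ we have $\|\varPhi_k\|\le n\max_l\|\varPhi_kb_l\|$. Hence the solution starting at one of the $b_l$ has the stated property.
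\end{proof}

Dai asks in \cite[Question~1.7]{Dai12} whether his theorem remains true without solvability. It is well known that a slowly switched system can behave differently from its average; see, e.g., \cite{BLMZ}. The following instance of this phenomenon shows that the answer is negative.

\begin{example}\label{ex4.2}
Let $\vec\alpha=(\frac12,\frac12)$ and
\begin{equation*}
A_1=\begin{bmatrix}1&0\\0&-2\end{bmatrix},\qquad A_2=\begin{bmatrix}0&-2\pi\\2\pi&0\end{bmatrix}.
\end{equation*}
The matrix $\frac12(A_1+A_2)$ has trace $-\frac12$ and determinant $\pi^2-\frac12>0$, so $(\star)$ holds. However, $e^{A_2}$ is the identity. The solution of $\dot x=A_{\sigma_\iota(t)}x$ with $x(0)=(1,0)^{\mathrm T}$ therefore satisfies $x(k)=e^{\nu_k}x(0)$, where $\nu_k\ge0$ counts the indices $m\le k$ with $\iota_m=1$. Thus no $\iota\in\varSigma_2^+$ gives an exponentially stable system.
\end{example}

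\end{document}
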